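\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathfrak C}
\newcommand{\ff}{\mathfrak f}
\newcommand{\wh}{\widehat}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[Multiple canonical correlation analysis]{Optimal rates in multiple canonical correlation analysis for any number of features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
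Multiple canonical correlation analysis (CCA) looks for transformations of $L$ features that are as strongly correlated as possible. G\'orecki, Krzy\'sko, Gnettner and Kokoszka stated a rate for its regularized kernel version which is at best $n^{-1/5}$ and acquires a factor $L^2$ when $L$ grows. We improve this result in two ways.

(1) We show that the sample size $n$, the number of features $L$, the largest generalized correlation $\rho_1$ and the spectral gap $\Gamma$ act through one effective sample size, $N=n\Gamma^2/(L(1+\rho_1))$. For bounded kernels, and $N$ above a power of $\log n$, the correlation is estimated with error $\Gamma N^{-1/2}$ and the transformations with error $N^{-r/(2r+p)}$, where $r$ and $p$ are the usual source and capacity exponents. Both rates are minimax optimal jointly in $n$, $L$, $\rho_1$ and $\Gamma$. If the gap is proportional to $L$, no restriction on $L$ is needed.

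(2) We determine how far compactness can be relaxed. Rates hold for simple eigenvalues outside the convex hull of the essential spectrum. For a simple isolated eigenvalue inside it, no estimator of the eigenvector can guarantee any rate.

The upper bounds allow dependent observations. For unbounded functional data with $\sqrt n$-consistent covariance estimators, we also obtain improved rates, which are free of $L$ if the gap is proportional to $L$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Canonical correlation analysis (CCA) goes back to Hotelling \cite{Hot}. Its multiple version \cite{Ket} transforms each of $L\ge2$ features $X_1,\dots,X_L$ so that the sum of the covariances between the transformed features is maximal, given the sum of their variances. If the transformations range over reproducing kernel Hilbert spaces \cite{BJ}, this is an eigenvalue problem $\CC_L\ff=\rho\,\ff$, and its sample version requires a regularization parameter $\epsilon_n$. This paper studies how the accuracy of the estimators depends on the number of features and on the position of $\rho$ in the spectrum.

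\subsection*{A motivating model}
Suppose that the features are conditionally iid given a latent state of the experimental unit, and that the same kernel is used for all of them. Then every off-diagonal block of $\CC_L$ equals the same positive operator $V$. If its two largest eigenvalues are $\lambda_1>\lambda_2$, the largest eigenvalue of $\CC_L$ is $(L-1)\lambda_1$ and the gap is $(L-1)(\lambda_1-\lambda_2)$. Each new feature thus adds an unknown function, but it also strengthens the signal. We will see that the two effects cancel: $\lambda_1$ and the eigenvector are estimated at the same rates for every $L$, however large. If the features are only weakly related, the cancellation is partial, and we determine the order of the loss.

\subsection*{Connections to previous research}
The closest work is that of G\'orecki, Krzy\'sko, Gnettner and Kokoszka \cite{GKGK}. They assume that the covariance estimators are $\sqrt n$-consistent, that the eigenvalues are simple and isolated, and that $\epsilon_n\to0$, $n^{1/3}\epsilon_n\to\infty$. Their Theorem~1 states, without compactness of $\CC_L$, that
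\begin{equation}\label{e:old}
|\wh\rho-\rho|+\|\wh\ff-\ff\|=O_P\big(\max\{\epsilon_n,\epsilon_n^{-3/2}n^{-1/2}\}\big).
\end{equation}
Their Remark~5 lets $L$ grow slowly at the cost of a factor $L^2$. The proof uses bounded inverses of the covariance operators. These operators have finite trace, so the argument applies only in finite dimension. In infinite dimension \eqref{e:old} needs further hypotheses, see Remark~\ref{r:nec} and Theorem~\ref{t:gap}.

For $L=2$, consistency was proved by Fukumizu, Bach and Gretton \cite{FBG} in the compact case, and rates were given in \cite{CS}. Minimax rates in $n$ for two features are due to Fan and Lian \cite{FL} for kernel CCA and to Zhou and Chen \cite{ZC} for stochastic processes. Ma and Li \cite{ML} found the dependence on the gap for two Gaussian vectors. For fixed $L>2$, see \cite{Nk} for finite-dimensional asymptotics, \cite{TBM} for consistency at the lower end of the spectrum, and \cite{HMS} for sample bounds for finite-dimensional representations. Yamamoto and Terada \cite{YT} give conditions under which the functional population problem has a solution. We know of no optimal rates for growing $L$.

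Our source and capacity conditions, and the exponent $r/(2r+p)$, come from the theory of kernel ridge regression \cite{CDV}. Other borrowed techniques are credited where they are used.

\subsection*{Contributions}
We analyze the estimator of \cite{GKGK} without modifying it. Theorem~\ref{t:main} is a finite-sample bound in terms of
\[
N=\frac{n\Gamma^2}{L(1+\rho_1)},
\]
with a constant that does not depend on $L$, $\rho_1$ or the gap $\Gamma$. Theorem~\ref{t:lower} gives matching lower bounds. In particular, the optimal error for the correlation is $\sqrt{L(1+\rho_1)/n}$, to be compared with $L^2n^{-1/5}$. No factor $\log L$ appears, because we do not require all $L$ covariance operators to be estimated well. The proof tolerates up to $\Gamma/10$ features for which this fails.

Theorem~\ref{t:fun} keeps the sampling assumption of \cite{GKGK}. It replaces $\epsilon_n^{-3/2}$ by $\epsilon_n^{-1/2}$ and $n^{1/3}\epsilon_n\to\infty$ by $n^{1/2}\epsilon_n\to\infty$, and it supplies a bias term that is valid in infinite dimension. It applies outside the convex hull of the essential spectrum. Theorem~\ref{t:gap} shows that no estimator can remove this restriction.

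\subsection*{Organization of the paper}
Section~\ref{sec:kcca} contains the main bound. Section~\ref{sec:fcca} treats functional data and unbounded kernels. In Section~\ref{sec:ex}, we construct the two families of distributions that yield the lower bounds. Section~\ref{sec:final} lists what remains open.

\section{Multiple kernel canonical correlation analysis in the case of many features}\label{sec:kcca}
Let $X=[X_1,\dots,X_L]$, and let $K_l$ be a measurable positive definite kernel on the range of $X_l$, with separable reproducing kernel Hilbert space $\HH_l$. Put
\[
\phi_l=K_l(\cdot,X_l)-\E K_l(\cdot,X_l),\qquad \phi=(\phi_1,\dots,\phi_L)\in\HH=\HH_1\oplus\dots\oplus\HH_L .
\]
The covariance operator $C=\E\phi\otimes\phi$ has blocks $C_{l,j}$. Let $D$ be its block diagonal part, with blocks $D_l=C_{l,l}$, and let $A=C-D$. We write $T[v]=\langle v,Tv\rangle$ and $T+t=T+tI$. Operator norms carry no subscript.

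\begin{Assumption}\label{a:mom}
For every $l$, $\E K_l(X_l,X_l)\le1$ and $D_l$ is injective.
\end{Assumption}
The bound $1$ fixes the scale of the kernels and gives $\tr D_l\le1$. Injectivity can be arranged by passing to the orthogonal complement of $\ker D_l$, which contains $\phi_l$ almost surely.

By the Cauchy--Schwarz inequality, $0\le C\le LD$. Hence there is a unique bounded self-adjoint operator $\CC_L$ with
\[
A=D^{1/2}\CC_LD^{1/2},\qquad -1\le\CC_L\le L-1,
\]
see also \cite{Bak}. It need not be compact. For a bounded self-adjoint $T$, let
\[
\lambda_j(T)=\sup_{\dim V=j}\ \inf_{v\in V,\|v\|=1}T[v].
\]
By the min--max principle, $\lambda_{k+1}(T)\le t$ if $T[v]\le t\|v\|^2$ on a subspace of codimension at most $k$. The spectrum of $T$ above $\lambda_{k+1}(T)$ consists of those $\lambda_j(T)$, $j\le k$, that exceed $\lambda_{k+1}(T)$; they are eigenvalues, listed with multiplicity. Put $\rho_j=\lambda_j(\CC_L)$ and $\mu=1+\rho_1\le L$.

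The observations $X^{(1)},\dots,X^{(n)}$, $n\geq 2$, have the law of $X$. A bar denotes the average over the sample. Let $\wh C=\overline{\phi\otimes\phi}-\bar\phi\otimes\bar\phi$ be the sample covariance operator, $\wh D$ its block diagonal part, and $\wh A=\wh C-\wh D$.

\begin{Definition}
For $\epsilon>0$, let $\wh\CC_{n,L}=(\wh D+\epsilon)^{-1/2}\wh A(\wh D+\epsilon)^{-1/2}$. The estimator of $\rho_k$ is $\wh\rho=\lambda_k(\wh\CC_{n,L})$. We denote by $\wh\ff$ a corresponding unit eigenvector, and by $\wh g=(\wh D+\epsilon)^{-1/2}\,\wh\ff$ the vector of estimated transformations.
\end{Definition}
Eigenvectors are determined up to sign, so we compare them by $d(u,v)=\min\{\|u-v\|,\|u+v\|\}$. We now fix $k$, write $\rho=\rho_k$, and state the remaining assumptions.

\begin{Assumption}\label{a:gap}
For some $0<\Gamma\le\rho$ we have $\rho_{k+1}\le\rho-\Gamma$, and there is a subspace $G\subset\HH$ of dimension $k-1$ on which $A[v]\ge(\rho+\Gamma)D[v]$ and $\|v\|^2\le R^2D[v]$.
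\end{Assumption}
The second part is void for $k=1$. In general it implies $\rho_{k-1}\ge\rho+\Gamma$. Conversely, it holds for some $R$ whenever $\rho_{k-1}>\rho+\Gamma$, since the first $k-1$ eigenvectors can be approximated from the dense range of $D^{1/2}$. Under Assumption~\ref{a:gap}, $\rho$ is a simple eigenvalue. Let $\ff$ be a unit eigenvector.

\begin{Assumption}\label{a:source}
$\ff=D^rh$ for some $r\in[1/2,1]$ and $\|h\|\le R$.
\end{Assumption}
For $r=1/2$ this says that the optimal transformations exist in $\HH$. They are given by $g=D^{r-1/2}h$, and they satisfy $\|g\|\le R$, $D[g]=1$ and $Ag=\rho Dg$. Define
\[
u_l=\langle g_l,\phi_l\rangle,\qquad U=\sum_{l=1}^Lu_l,\qquad e_l=U-(1+\rho)u_l .
\]
The eigenvalue equation and the identities $\sum_l\E u_l^2=1$, $\E U^2=1+\rho$ give
\begin{equation}\label{e:res}
\E e_l\phi_l=0,\qquad \sum_{l=1}^L\E e_l^2=(1+\rho)(L-1-\rho)\le L\mu .
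\end{equation}
This is the origin of the factor $L\mu$ in $N$.

\begin{Assumption}\label{a:cap}
$K_l(x,x)\le1$ for all $l$ and $x$. For some $p\in(0,1]$, $Q\ge1$ and all $t\in(0,1]$,
\[
\max_l\E\|(D_l+t)^{-1/2}\phi_l\|^2\le Qt^{-p},\qquad
\sum_l\E\big(e_l^2\|(D_l+t)^{-1/2}\phi_l\|^2\big)\le QL\mu t^{-p}.
\]
\end{Assumption}
For kernels bounded by $1$, such as the Gaussian kernel, $\|\phi_l\|\le2$. By \eqref{e:res}, both inequalities then hold automatically with $p=1$, $Q=4$.

\begin{Assumption}\label{a:dep}
(a) $\Var(\bar F)\le M\Var(F(X))/n$ for every bounded measurable function $F$.

(b) The units can be partitioned into $q\le n$ classes such that the total variation distances between the joint law of a class and the product of its marginals sum to at most $\beta$.
\end{Assumption}
For iid data, $M=q=1$ and $\beta=0$. The following examples give further cases in which Assumptions~\ref{a:cap} and~\ref{a:dep} hold.

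\begin{Example}
Define a measure of total mass at most $2$ on the set of features by
\begin{equation}\label{e:nu}
\nu(\{l\})=1/L+\|g_l\|^2/R^2 .
\end{equation}
If the kernels are bounded by $1$, then $|U|\le2R\sqrt L$ and $|u_l|\le2\|g_l\|$, so
\begin{equation}\label{e:sup}
e_l^2\le8R^2L^2\nu(\{l\}).
\end{equation}
Suppose that the $j$th eigenvalue of $D_l$ is $O(j^{-1/p})$ uniformly in $l$, with $p<1$. This gives the first inequality of Assumption~\ref{a:cap}. The second follows if $\E(e_l^2\mid X_l)=O(\mu)$ uniformly. By \eqref{e:sup}, it also follows whenever $L/\mu$ is bounded, in particular for fixed $L$ and in the motivating model.
\end{Example}

\begin{Example}
If the units have a dependency graph of maximal degree $d_0$, as for spatial data with a finite range of dependence, a proper coloring gives $M=q=d_0+1$ and $\beta=0$. For a stationary sequence, (a) holds if the maximal correlation coefficients are summable. If it has absolute regularity coefficients $\beta(j)$, the residue classes modulo $q$ give (b) with $\beta=n\beta(q)$; this is the blocking device of \cite{Yu}. For geometric decay one can take $q$ of order $\log n$.
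\end{Example}

We can now state the main result. It is expressed in terms of
\begin{equation}\label{e:N}
N=\frac{n\Gamma^2}{L\mu},\qquad \tau=\frac{\rho\,\epsilon}{\Gamma}.
\end{equation}
Note that $N\le n$ and $\tau\ge\epsilon$.

\begin{Theorem}\label{t:main}
Let Assumptions~\ref{a:mom}--\ref{a:dep} hold and let $\delta\in(0,1)$. There is a constant $c_*$, depending only on $k,R,Q,M,\delta$, with the following property. If
\begin{equation}\label{e:side}
\tau\le1/c_*,\qquad N\tau\ge c_*q\log n,
\end{equation}
then, with probability at least $1-\beta-\delta$, the eigenvalue $\wh\rho$ is simple and, for a suitable sign of $\wh\ff$,
\begin{align}
|\wh\rho-\rho|&\le c_*\Gamma\Big(\frac1{\sqrt N}+\tau+\frac1{N\tau^p}\Big),\label{e:val}\\
\|\wh\ff-\ff\|+\|D^{1/2}(\wh g-g)\|&\le c_*\Big(\tau^r+\frac1{\sqrt{N\tau^p}}\Big).\label{e:vec}
\end{align}
Subject to \eqref{e:side}, the choice $\tau=N^{-1/2}$ bounds \eqref{e:val} by $3c_*\sqrt{L\mu/n}$, and the choice $\tau=N^{-1/(2r+p)}$ bounds \eqref{e:vec} by $2c_*N^{-r/(2r+p)}$.
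\end{Theorem}

Here $\|D^{1/2}(\wh g-g)\|^2=\sum_l\Var(\wh g_l(X_l)-g_l(X_l))$ is the error of the canonical variables at a new observation. In the motivating model, $N\ge n(\lambda_1-\lambda_2)^2/4$, and $R$ does not depend on $L$ because $\ff=L^{-1/2}(v,\dots,v)$ for an eigenvector $v$ of $V$.

The proof rests on a deterministic lemma. Put $B=D+\tau$, $\wh B=\wh D+\tau$, $\Delta_l=\wh D_l-D_l$, $\xi=(\wh A-\rho\wh D)g$, and
\[
\zeta=\Gamma^{-1}\|\wh B^{-1/2}\xi\|+\tau\|\wh B^{-1/2}g\|,\qquad
\omega=\|(\wh B^{1/2}-B^{1/2})g\|,\qquad w=(\wh D+\epsilon)[g].
\]
By Assumption~\ref{a:source} and the spectral theorem,
\begin{equation}\label{e:bias}
\tau\|B^{-1/2}g\|\le R\tau\sup_{x>0}x^{r-1/2}(x+\tau)^{-1/2}\le R\tau^r .
\end{equation}

\begin{Lemma}\label{l:det}
Let Assumptions~\ref{a:mom}--\ref{a:source} hold, and suppose that
\begin{itemize}
\item[(a)] $\|B^{-1/2}(\wh C-C)B^{-1/2}\|\le\Gamma/10$;
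\item[(b)] $\|B_l^{-1/2}\Delta_lB_l^{-1/2}\|\le\Gamma/(10\mu)$ for all $l$ outside a set $\EE$ with $|\EE|\le\Gamma/10$;
\item[(c)] $|(\wh D-D)[v]|\le\Gamma D[v]/(10\mu)$ for $v\in G\cup\{g\}$;
\item[(d)] $R^2\tau\le1/10$ and $\zeta\le1/200$.
\end{itemize}
Then $\wh\rho$ is a simple eigenvalue, $|\wh\rho-\rho|\le\Gamma/100$, and
\begin{equation}\label{e:detval}
|w(\wh\rho-\rho)-\langle g,\xi\rangle|\le\Gamma(R^2\tau+64\zeta^2),\qquad w\ge0.9 .
\end{equation}
With $\theta=17\zeta+\omega+R\tau^r$ and a suitable sign, $\|\wh\ff-\ff\|\le2\theta$ and $\|\wh B^{1/2}(\wh g-g)\|\le3\theta$.
\end{Lemma}

\begin{proof}
For $v\in\HH$, write $v=v'+v''$, where $v''$ consists of the blocks in $\EE$. By (b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:two}
B_l\le2\wh B_l\quad(l\notin\EE),\qquad \wh C[v'']\le|\EE|\,\wh D[v''].
\end{equation}
Since $\rho\epsilon=\Gamma\tau$, the operator $Z=\wh A-\rho(\wh D+\epsilon)$ equals $\wh C-(1+\rho-\Gamma)\wh D-\Gamma\wh B$. Put
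\[
W=\wh B^{-1}(\wh D+\epsilon),\qquad S_t=\Gamma^{-1}\wh B^{-1/2}Z\wh B^{-1/2}-tW .
\]
Then $\epsilon/\tau\le W\le1$ and
\begin{equation}\label{e:cong}
\wh\CC_{n,L}-(\rho+\Gamma t)=\Gamma\,W^{-1/2}S_tW^{-1/2}.
\end{equation}

\emph{Step 1: separation.} We show that
\begin{equation}\label{e:sep}
\lambda_{k+1}(S_0)\le-1/2,\qquad \lambda_{k-1}(S_0)\ge1/2\quad\text{if }k>1 .
\end{equation}
Consider the vectors $v$ for which $D^{1/2}v'$ is orthogonal to the first $k$ eigenvectors of $\CC_L$. They form a subspace of codimension at most $k$, and they satisfy $C[v']\le(1+\rho-\Gamma)D[v']$. By (a), (b) and \eqref{e:two},
\[
\wh C[v']\le(1+\rho-\Gamma)\wh D[v']+0.2\,\Gamma B[v']\le P[v'],\qquad P=(1+\rho-\Gamma)\wh D+0.4\,\Gamma\wh B .
\]
The operator $P$ is block diagonal, and $a\wh D\le P\le a\wh B$ with $a=1+\rho-0.6\,\Gamma$. Thus $\wh C[v'']\le(|\EE|/a)P[v'']$. As $\wh C\ge0$, the triangle and Cauchy--Schwarz inequalities give
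\[
\wh C[v]\le\Big(\sqrt{P[v']}+\sqrt{(|\EE|/a)P[v'']}\Big)^2\le(1+|\EE|/a)P[v]\le P[v]+0.1\,\Gamma\wh B[v].
\]
Hence $Z[v]\le-\Gamma\wh B[v]/2$, which proves the first claim. For $v\in G$ we have $\tau\|v\|^2\le0.1D[v]$. Therefore (a) and (c) give $\wh B[v]\le1.2D[v]$ and
\[
Z[v]=\wh C[v]-(1+\rho)\wh D[v]-\Gamma\tau\|v\|^2\ge(1-0.11-0.1-0.1)\Gamma D[v]\ge\Gamma\wh B[v]/2 .
\]
This proves the second claim.

\emph{Step 2: the eigenvalue.} We use a quadratic residual estimate in the manner of Temple and Kato \cite{Kato}. Let $y=\wh B^{1/2}g$. By (c) and (d), $0.9\le w=W[y]\le\|y\|^2\le1.2$. Since $Zg=\xi-\Gamma\tau g$,
\begin{equation}\label{e:S0}
\|S_0y\|\le\zeta,\qquad S_0[y]=\langle g,\xi\rangle/\Gamma-\tau\|g\|^2 .
\end{equation}
Let $|t|\le2\zeta$. Then $\|S_ty\|\le4\zeta<\|y\|/4$, so the spectrum of $S_t$ meets $(-1/4,1/4)$. By \eqref{e:sep}, it does so only in the simple eigenvalue $\lambda(t)=\lambda_k(S_t)$. Let $y_t$ be the projection of $y$ on its eigenspace. Then $\|y-y_t\|\le4\|S_ty\|\le16\zeta$ and
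\begin{equation}\label{e:quad}
\big|\lambda(t)\|y_t\|^2-S_0[y]+tw\big|=|\langle y-y_t,S_ty\rangle|\le64\zeta^2 .
\end{equation}
We have $|S_0[y]|+64\zeta^2\le1.42\,\zeta<2\zeta w$, so $\lambda(2\zeta)<0<\lambda(-2\zeta)$. By continuity, $\lambda(s)=0$ for some $|s|\le2\zeta$. The form $S_s$ has positive index $k-1$ and a one-dimensional kernel. Both properties are preserved by the congruence \eqref{e:cong}. Hence $\wh\rho=\rho+\Gamma s$, and this eigenvalue is simple. Now \eqref{e:detval} follows from \eqref{e:S0} and from \eqref{e:quad} at $t=s$.

\emph{Step 3: the eigenvector.} By \eqref{e:cong}, $x=W^{1/2}y_s$ is an eigenvector for $\wh\rho$, and $\|x\|\ge\sqrt w-16\zeta\ge0.8$. Decompose
\[
x-\ff=W^{1/2}(y_s-y)+\big((\wh D+\epsilon)^{1/2}-\wh B^{1/2}\big)g+(\wh B^{1/2}-B^{1/2})g+(B^{1/2}-D^{1/2})g .
\]
For $z\ge0$ and $0\le\epsilon'\le\tau$ we have $0\le\sqrt{z+\tau}-\sqrt{z+\epsilon'}\le\tau/\sqrt{z+\tau}$. With \eqref{e:bias}, the four terms have norms at most $16\zeta$, $\zeta$, $\omega$ and $R\tau^r$. Thus $\|x-\ff\|\le\theta$, and $\wh\ff=x/\|x\|$ satisfies $\|\wh\ff-\ff\|\le2\theta$. Finally, $\wh B^{1/2}\wh g=y_s/\|x\|$, whose distance from $y$ is at most $(16\zeta+1.1\,\theta)/0.8\le3\theta$.
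\end{proof}

We also need Minsker's form of Bernstein's inequality \cite[Theorem~3.1 and Section~3.2]{Min}. Let $T_i$ be finitely many independent, centered, self-adjoint Hilbert--Schmidt operators with $\|T_i\|\le b$ and $\|\sum\E T_i^2\|\le\sigma^2$. Then, for $x\ge\sigma+b/3$,
\begin{equation}\label{e:bern}
\mathbb P\Big(\Big\|\sum T_i\Big\|>x\Big)\le14\,\frac{\tr\sum\E T_i^2}{\sigma^2}\exp\Big(-\frac{x^2/2}{\sigma^2+bx/3}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The letter $c$ denotes constants that depend only on $k,R,Q,M,\delta$. We choose $c_*$ last. By \eqref{e:side}, the numbers $n\ge N\ge N\tau$ are large if $c_*$ is. From $\Gamma\le\mu\le L$ and $N\tau\ge1$ we get
\begin{equation}\label{e:poly}
\frac1\tau\le\frac{L}{\mu\tau}\le\frac{L}{\Gamma\tau}\le\frac{n}{N\tau}\le n .
\end{equation}

\emph{Step 1: conditions (a) and (b).} Consider the following random vectors and parameters:
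\begin{align*}
\psi_0&=(\sqrt\mu,B^{-1/2}\phi)\in\mathbb R\oplus\HH, &(b,\kappa,t)&=(5L/\tau,\ \mu,\ \Gamma/20),\\
\psi_l&=(1,B_l^{-1/2}\phi_l)\in\mathbb R\oplus\HH_l, &(b,\kappa,t)&=(5/\tau,\ 1,\ \Gamma/(20\mu)),\qquad 1\le l\le L .
\end{align*}
In each case, with $\Sigma=\E\psi\otimes\psi$,
\[
\|\psi\|^2\le b,\qquad\|\Sigma\|\le\kappa,\qquad t\le\kappa,\qquad \frac b\kappa\le5n,\qquad\frac{nt^2}{b\kappa}\ge\frac{N\tau}{2000}.
\]
Let $T_i$ be the value of $\psi\otimes\psi-\Sigma$ at unit $i$, so that $\|T_i\|\le b$ and $\E T_i^2\le b\Sigma$. Fix a class $\mathcal I$ from Assumption~\ref{a:dep} and put $n'=|\mathcal I|+n/q$. Say that $\psi$ \emph{fails} on $\mathcal I$ if $\|\sum_{i\in\mathcal I}T_i\|>n't/2$.

Suppose first that the units in $\mathcal I$ are independent. For large $c_*$, \eqref{e:bern} applies with $\sigma^2=n'b\kappa$ and $x=n't/2$. It bounds the probability of failure by
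\[
70\,n\exp\big(-N\tau/(20000\,q)\big)\le n^{-6}.
\]
Let $\EE_{\mathcal I}$ be the set of $l\ge1$ for which $\psi_l$ fails on $\mathcal I$. With $\nu$ from \eqref{e:nu}, we get $\E\nu(\EE_{\mathcal I})\le2n^{-6}$, whatever the value of $L$. So the event that $\psi_0$ fails or $\nu(\EE_{\mathcal I})>n^{-4}$ has probability at most $3n^{-2}$. Without independence, this probability increases by at most the total variation distance for the class.

Let $\EE=\bigcup_{\mathcal I}\EE_{\mathcal I}$. The thresholds $n't/2$ sum to $nt$. Hence, with probability at least $1-\beta-3/n$,
\begin{equation}\label{e:event}
\nu(\EE)\le n^{-3},\qquad \|\overline{\psi\otimes\psi}-\Sigma\|\le t\quad\text{for }\psi=\psi_0\text{ and }\psi=\psi_l,\ l\notin\EE .
\end{equation}
On this event, the off-diagonal block shows that the sample mean of the second component of $\psi$ has squared norm at most $t^2/\kappa\le t$. The sample covariance operator of that component therefore has error at most $2t$. Moreover, $|\EE|\le Ln^{-3}\le\Gamma\tau n^{-2}$ by \eqref{e:poly}. This proves (a) and (b), and also $\|B_l^{-1/2}\bar\phi_l\|\le1$ for $l\notin\EE$.

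\emph{Step 2: condition (c) and the bound on $\omega$.} Applied to coordinates, Assumption~\ref{a:dep}(a) gives $\E\|\bar F-\E F\|^2\le M\E\|F\|^2/n$ for bounded $F$ with values in a separable Hilbert space. Since $\|\phi_l\|\le2$, it follows that
\begin{equation}\label{e:HS}
\E\|\Delta_l\|_{\rm HS}^2\le16M/n,\qquad\E\|\Delta_lB_l^{-1/2}\|_{\rm HS}^2\le16MQ\tau^{-p}/n .
\end{equation}
Thus $\E\|(\wh D-D)v\|^2\le16M\|v\|^2/n$ for fixed $v$. If $\Pi$ is the projection on $G+\mathbb Rg$, then $\E\|(\wh D-D)\Pi\|^2\le16Mk/n$. Condition (c) holds when $\|(\wh D-D)\Pi\|\le\Gamma/(10\mu R^2)$, so it fails with probability at most $c\mu^2/(n\Gamma^2)\le c/N$.

The operator $Y_l=\wh B_l^{1/2}-B_l^{1/2}$ solves
\begin{equation}\label{e:syl}
\wh B_l^{1/2}Y_l+Y_lB_l^{1/2}=\Delta_l .
\end{equation}
Take orthonormal eigenbases of $\wh B_l$ and $B_l$, with eigenvalues $\wh b_i$ and $b_j$. In these bases, the entries of $Y_l$ are those of $\Delta_l$ divided by $\wh b_i^{1/2}+b_j^{1/2}$. Hence $\|Y_l\|\le\|\Delta_lB_l^{-1/2}\|_{\rm HS}$, and \eqref{e:HS} yields
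\begin{equation}\label{e:m1}
\E\omega^2\le\sum_l\|g_l\|^2\E\|Y_l\|^2\le c\tau^{-p}/N .
\end{equation}

\emph{Step 3: the residual.} The blocks of $\xi$ are $\xi_l=\overline{e_l\phi_l}-\bar e_l\bar\phi_l$. By \eqref{e:res} and Assumption~\ref{a:cap},
\begin{equation}\label{e:m2}
\E\sum_l\big(\|B_l^{-1/2}\overline{e_l\phi_l}\|^2+\bar e_l^{\,2}\big)\le cL\mu\tau^{-p}/n=c\,\Gamma^2\tau^{-p}/N .
\end{equation}
Next, $\langle g,\xi\rangle=\bar\chi-\sum_l\bar e_l\bar u_l$, where $\chi=\sum_le_lu_l$ is centered and $\chi^2\le4R^2\sum_le_l^2$. Therefore
\begin{equation}\label{e:m3}
\E\bar\chi^2\le c\,\Gamma^2/N,\qquad\E\Big|\sum_l\bar e_l\bar u_l\Big|\le M\sqrt{L\mu}/n\le M\Gamma/N .
\end{equation}
By Markov's inequality, there is an event of probability at least $1-\beta-\delta$ on which \eqref{e:event} and (c) hold, and on which \eqref{e:m1}--\eqref{e:m3} hold without expectations and with larger constants. We work on this event. By \eqref{e:two}, every $v\in\HH$ satisfies
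\begin{equation}\label{e:split}
\|\wh B^{-1/2}v\|^2\le2\|B^{-1/2}v'\|^2+\|v''\|^2/\tau .
\end{equation}
Step~1 and \eqref{e:m2} give $\|B^{-1/2}\xi'\|^2\le c\,\Gamma^2\tau^{-p}/N$. By \eqref{e:sup}, \eqref{e:event} and \eqref{e:poly},
\[
\frac{\|\xi''\|^2}{\Gamma^2\tau}\le\frac{cL^2\nu(\EE)}{\Gamma^2\tau}\le\frac cn,\qquad\|g''\|^2\le R^2n^{-3}.
\]
Together with \eqref{e:bias}, this shows that
\[
\zeta^2+\theta^2\le c\,(\tau^{2r}+\tau^{-p}/N)\le c\,(\tau+1/(N\tau)).
\]
So (d) holds for large $c_*$. Lemma~\ref{l:det} and \eqref{e:m3} now give \eqref{e:val} and the bound on $\|\wh\ff-\ff\|$.

\emph{Step 4: the canonical variables.} We have $\wh C\wh g=P_1\wh g$ with the block diagonal operator $P_1=(1+\wh\rho)\wh D+\wh\rho\epsilon$, and $\wh C[\wh g]\le1+\wh\rho$. By the Cauchy--Schwarz inequality and \eqref{e:two},
\[
P_1[\wh g'']^2=\langle\wh g'',\wh C\wh g\rangle^2\le(1+\wh\rho)|\EE|\,\wh D[\wh g'']\le|\EE|\,P_1[\wh g''].
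\]
Hence $\|\wh g''\|^2\le|\EE|/(\wh\rho\epsilon)\le2|\EE|/(\Gamma\tau)\le2n^{-2}$. Since $\|D\|\le1$, we conclude that
\[
\|D^{1/2}(\wh g-g)\|^2\le2\|\wh B^{1/2}(\wh g-g)\|^2+\|\wh g''-g''\|^2\le18\theta^2+cn^{-2}.
\]
This completes the proof of \eqref{e:vec}.
\end{proof}

\begin{Remark}
The proof also gives a limit law for growing $L$. Consider iid samples from laws that depend on $n$, with fixed $k,R,Q$ and $p<1$. Take $\tau=N^{-1/(1+p)}$, and suppose that $N\tau/\log n\to\infty$ and that $\E\chi^2/(L\mu)$ is bounded away from zero. By \eqref{e:detval} and \eqref{e:m3}, $w(\wh\rho-\rho)=\bar\chi+o_P(\Gamma/\sqrt N)$, and $w\to1$ in probability. Lindeberg's condition holds because $|\chi|\le8R^2L$ and $L^2/(n\E\chi^2)=O(1/N)$. Thus $(\wh\rho-\rho)\sqrt{n/\E\chi^2}$ is asymptotically standard normal.
\end{Remark}

\section{Multiple functional CCA}\label{sec:fcca}
In multiple functional CCA, $X_l$ takes values in a separable Hilbert space and $K_l(x,y)=\langle x,y\rangle$. This kernel is unbounded. We therefore drop Assumptions~\ref{a:cap} and~\ref{a:dep} and, as in \cite{GKGK}, assume only a rate for $\delta_{l,j}=\|\wh C_{l,j}-C_{l,j}\|$. Such rates hold, for instance, for $L^4$-$m$-approximable sequences \cite{HK}. The next theorem is valid for arbitrary kernels.

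\begin{Theorem}\label{t:fun}
Let Assumption~\ref{a:mom} hold, and let $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\infty$. Then
\[
|\wh\rho-\rho|/|\rho|=O_P(\epsilon_n),\qquad d(\wh\ff,\ff)=O_P\big(\max\{\epsilon_n^r,\epsilon_n^{-1/2}n^{-1/2}\}\big)
\]
in each of the following cases.

(i) The law of $X$ is fixed and $\delta_{l,j}=O_P(n^{-1/2})$ for all $l,j$. The number $\rho\ne0$ is a simple eigenvalue of $\CC_L$ outside the convex hull of its essential spectrum, and its eigenvector satisfies Assumption~\ref{a:source}. Here $\wh\rho$ is the sample eigenvalue of the same rank, counted from the top if $\rho>0$ and from the bottom if $\rho<0$.

(ii) The law of $X$ and the number $L$ depend on $n$ in any way, and $\max_{l,j}\E\delta_{l,j}^2=O(1/n)$. Assumptions~\ref{a:gap} and~\ref{a:source} hold with fixed $k,r,R$ and with $\Gamma\ge\gamma L$ for a fixed $\gamma>0$.
\end{Theorem}

\begin{proof}
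Consider (i) with $\rho>0$. If some $\HH_l$ has infinite dimension, the form $\CC_L[\cdot]$ vanishes on an orthonormal sequence in $\HH_l$, so the convex hull of the essential spectrum contains $0$. Otherwise the essential spectrum is empty. In both cases $\rho$ lies above it. So Assumption~\ref{a:gap} holds for suitable $k,\Gamma,R$, and we put $\gamma=\Gamma/L$. We treat this case together with (ii).

We have $\epsilon_n\le\tau\le\epsilon_n/\gamma$, and every deterministic weighted average of the $\delta_{l,j}^2$ is $O_P(1/n)$. Consequently,
\[
\|\wh C-C\|\le\Big(\sum_{l,j}\delta_{l,j}^2\Big)^{1/2}=O_P(Ln^{-1/2}),\qquad\|(\wh D-D)v\|=O_P(\|v\|n^{-1/2})
\]
for deterministic $v$. In particular, $\|\xi\|=O_P(Ln^{-1/2})$. The set $\EE=\{l:\delta_{l,l}>\gamma\tau/10\}$ satisfies
\[
\nu(\EE)\le\frac{100}{\gamma^2\tau^2}\sum_l\nu(\{l\})\delta_{l,l}^2=O_P\big(1/(n\tau^2)\big)=o_P(1).
\]
So conditions (a)--(c) of Lemma~\ref{l:det} hold with probability tending to one. By \eqref{e:bias} and \eqref{e:split}, $\tau^2\|\wh B^{-1/2}g\|^2\le2R^2\tau^{2r}+R^2\tau\nu(\EE)$. Using $\|\wh B^{-1/2}\xi\|\le\tau^{-1/2}\|\xi\|$, we obtain
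\[
\zeta=O_P\big(\tau^r+(n\tau)^{-1/2}\big),
\]
which gives (d). By \eqref{e:syl}, $Y_l=\int_0^\infty\exp(-t\wh B_l^{1/2})\Delta_l\exp(-tB_l^{1/2})\,dt$. Hence $\|Y_l\|\le\delta_{l,l}/(2\sqrt\tau)$ and $\omega=O_P((n\tau)^{-1/2})$. The lemma gives the bound for $\wh\ff$, and
\[
|\wh\rho-\rho|/\rho=O_P\big(n^{-1/2}+\tau+(n\tau)^{-1}\big)=O_P(\epsilon_n).
\]

For (i) with $\rho<0$, replace $A,\wh A,\CC_L,\wh\CC_{n,L},\rho$ by their negatives and choose $k,\Gamma,G$ for the new operator. The form $A-\rho D-\Gamma\tau$ is at most $-\Gamma B$ on a subspace of codimension $k$, and at least $(1-o(1))\Gamma B$ on $G$. It differs from $Z$, and $B$ differs from $\wh B$, by $o_P(\tau)$ in norm. Thus \eqref{e:sep} holds with probability tending to one. Steps~2 and~3 of the lemma use only \eqref{e:sep}, condition (d) and $|\wh D[g]-1|\le0.1$. The bounds on $\xi$, $\zeta$ and $\omega$ are unchanged, so the same conclusion follows.
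\end{proof}

The best rate in \eqref{e:old} is $n^{-1/5}$. Theorem~\ref{t:fun} gives rates arbitrarily close to $n^{-1/2}$ for the eigenvalue. For the eigenvector it gives $n^{-1/3}$ if $r=1$, and rates arbitrarily close to $n^{-1/4}$ if $r=1/2$. In finite dimension, case (i) applies with $r=1$ to every simple nonzero eigenvalue.

\begin{Remark}\label{r:nec}
For the largest eigenvalue, Assumption~\ref{a:source} with $r=1/2$ is necessary even for \eqref{e:old}. Let the law be fixed, let $\delta_{l,j}=O_P(n^{-1/2})$, and let $\rho=\rho_1>0$ be a simple eigenvalue. Take $\epsilon_n=n^{-1/5}$. Then
\[
\rho-\wh\rho=(\rho\wh D+\rho\epsilon_n-\wh A)[\wh g]=(\rho D-A)[\wh g]+(\rho+o_P(1))\epsilon_n\|\wh g\|^2,
\]
and $\rho D-A\ge0$. If \eqref{e:old} holds, then $\|\wh g\|=O_P(1)$, and $(\rho D-A)[\wh g]\to0$, $D[\wh g]\to1$ in probability. So there is a bounded deterministic sequence with these two limits. Since $A$ and $D$ are compact, a weak limit point $g$ satisfies $D[g]=1$ and $A[g]=\rho$. Hence $\ff=\pm D^{1/2}g$.

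This does not follow from the hypotheses of \cite{GKGK}. Take iid Gaussian pairs in infinite dimension with $D_1=D_2$ and $C_{1,2}=D_1^{1/2}VD_1^{1/2}$, where $V$ is a compact, positive, injective contraction with simple eigenvalues. If the first eigenvector of $V$ is chosen outside the range of $D_1^{1/2}$, then \eqref{e:old} fails.
\end{Remark}

\section{Illustrative examples}\label{sec:ex}
In this section the observations are iid, and an estimator is any measurable function of the sample.

\subsection{Features that are rarely linked}
In the first example, only about $n\mu/L$ of the units carry information on the eigenvector. It shows that $N$ is the correct effective sample size.

\begin{Theorem}\label{t:lower}
Let $r\in[1/2,1]$ and $p\in(0,1]$. There are $c_0,N_0>0$, depending only on $r$ and $p$, with the following property. Suppose that
\[
L\ge2,\quad0<\varrho\le\tfrac34(L-1),\quad0<\Gamma\le\min\Big\{\varrho,\frac{1+\varrho}{64}\Big\},\quad N=\frac{n\Gamma^2}{L(1+\varrho)}\ge N_0 .
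\]
Then there are kernels and a family $\mathcal P$ of laws with common marginals, satisfying Assumptions~\ref{a:mom}--\ref{a:cap} with $k=1$, $R=3$, $Q=2$ and $\rho_1\in[\varrho,\varrho+\Gamma]$, such that all estimators $\tilde\rho$, $\tilde\ff$ satisfy
\[
\sup_{\mathcal P}\mathbb P\big(|\tilde\rho-\rho_1|\ge c_0\Gamma N^{-1/2}\big)\ge\tfrac14,\qquad
\sup_{\mathcal P}\mathbb P\big(d(\tilde\ff,\ff)\ge c_0N^{-r/(2r+p)}\big)\ge\tfrac12 .
\]
\end{Theorem}

\begin{proof}
Put
\[
\pi=\frac{1+\varrho}{2L}\le\frac12,\qquad b=\frac{2\Gamma}{\pi(L-1)}\le\frac18,\qquad N_*=n\pi b^2=\frac{8L^2N}{(L-1)^2}\in[8N,32N],
\]
and $m=\lceil N_*^{p/(2r+p)}\rceil$, $\vartheta=m^{-1/p}$, $\alpha=\vartheta^r/40$. Choose $N_0\ge1$ so that $m\ge32$.

\emph{The marginals.} Every feature is uniform on $\mathcal S=\{\pm1\}^2\times\{1,\dots,m\}$. For $y=(s,s',j)$, let $\Psi(y)=(s,\sqrt m\,s'\mathbf e_j)\in\mathbb R^{m+1}$, where $\mathbf e_j$ is the $j$th unit vector. This vector is centered with identity covariance. With $-y=(-s,-s',j)$ we have $\Psi(-y)=-\Psi(y)$. Use the kernel with feature map $2^{-1/2}(s,\sqrt{m\vartheta}\,s'\mathbf e_j)$. It is bounded by $1$, and $D_l=\frac12\operatorname{diag}(1,\vartheta,\dots,\vartheta)$. For $t\le1$,
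\[
\|(D_l+t)^{-1/2}\phi_l\|^2\le1+m\min\{1,\vartheta/t\}\le1+m(\vartheta/t)^p\le2t^{-p}
\]
at every point. By \eqref{e:res}, Assumption~\ref{a:cap} will hold with $Q=2$.

\emph{The joint laws.} Define $\kappa$ by $(1-\pi)\kappa+\pi/2=(\varrho-\Gamma)/(L-1)$. The right side is at most $3/4\le1-\pi/2$, so $\kappa\le1$. Also $(1-\pi)\kappa\ge(\varrho-\frac{17}{64}(1+\varrho))/L\ge-1/(2L)$, so $\kappa\ge-1/L$. A uniformly chosen sign vector of length $L$ with $\lfloor L/2\rfloor$ negative entries has pairwise product moments at most $-1/L$. Mixing it with the constant vector, we obtain random signs $\varsigma_l$ with $\E\varsigma_l\varsigma_j=\kappa$ for $l\ne j$.

For $\omega\in\{\pm1\}^m$ let $a_\omega=(\sqrt{1-\alpha^2},\alpha\omega/\sqrt m)$. This is a unit vector, and $\langle a_\omega,\Psi(y)\rangle^2\le2$. For $z\in[1,2]$, define the law $P_{\omega,z}$ as follows.
\begin{itemize}
\item With probability $1-\pi$, draw $Y$ uniformly, independently of the signs, and put $X_l=\varsigma_lY$.
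\item With probability $\pi$, draw $(Y,Y')$ from the density $1+zb\langle a_\omega,\Psi(y)\rangle\langle a_\omega,\Psi(y')\rangle\ge1/2$ with respect to the uniform law on $\mathcal S^2$. Set each $X_l$ equal to $Y$ or $Y'$ by an independent fair coin.
\end{itemize}
For $l\ne j$,
\[
\E\Psi(X_l)\Psi(X_j)^\top=\Big((1-\pi)\kappa+\frac\pi2\Big)I+\frac{\pi zb}2a_\omega a_\omega^\top=\frac{(\varrho-\Gamma)I+z\Gamma a_\omega a_\omega^\top}{L-1}.
\]
These are the off-diagonal blocks of $\CC_L$. Hence $\rho_1=\varrho+(z-1)\Gamma$, $\rho_2=\varrho-\Gamma$ and $\ff=L^{-1/2}(a_\omega,\dots,a_\omega)$. Moreover, $\|D^{-r}\ff\|^2\le4(1+\alpha^2\vartheta^{-2r})\le9$. All assumptions are thus satisfied.

\emph{Testing.} Revealing the branch and the pair $(Y,Y')$ can only increase the Kullback--Leibler divergence, which is bounded by the $\chi^2$ divergence. Therefore
\begin{equation}\label{e:KL}
n\KL(P_{\omega,z},P_{\omega',z'})\le2N_*\|za_\omega a_\omega^\top-z'a_{\omega'}a_{\omega'}^\top\|_{\rm HS}^2 .
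\end{equation}
Take $\omega=\omega'$, $z=1$ and $z'=1+1/(2\sqrt{N_*})$. The right side is $1/2$, so by Pinsker's inequality the laws of the two samples are at total variation distance at most $1/2$. The eigenvalues differ by $\Gamma/(2\sqrt{N_*})$. This proves the first claim.

For the second, take $z=z'=1$. By the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsy}, there are at least $2^{m/8}$ vectors $\omega$ at pairwise Hamming distance at least $m/8$. Their eigenvectors are at $d$-distance at least $\alpha/\sqrt2$. The right side of \eqref{e:KL} is at most $32N_*\alpha^2\le m/50$. By Fano's inequality, every test between these laws errs under one of them with probability at least
\[
1-\frac{m/50+\log2}{(m/8)\log2}\ge\frac12 .
\]
So $d(\tilde\ff,\ff)\ge\alpha/3$ with probability at least $1/2$ under some law. Finally, $\alpha$ is of order $N^{-r/(2r+p)}$.
\end{proof}

On $\mathcal P$, replacing $\rho_1$ by $\varrho$ in \eqref{e:N} changes $N$ and $\tau$ by a factor of at most $2$. The rates of Theorem~\ref{t:main} are thus attained with a regularization parameter common to the family, and they are optimal up to constants. For independent data, \eqref{e:side} requires for this only that $N$ exceed a constant multiple of a power of $\log n$. The power is $2$ when $r=1/2$ and $p=1$.

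\subsection{An eigenvalue surrounded by essential spectrum}
Finite-rank approximations can create spurious eigenvalues in the gaps of the essential spectrum \cite{DP}. The second example shows that in CCA the difficulty in such a gap affects every estimator. The passage from a random law to a fixed one follows the slow rate arguments of Devroye \cite{Dev}.

\begin{Theorem}\label{t:gap}
Let $0<a_n\to0$. There is a family of laws with $L=2$, common marginals and kernels bounded by $1$, satisfying Assumption~\ref{a:mom}, with the following properties. For each law, $1/5$ is a simple eigenvalue of $\CC_2$ and the only spectral point in $(0,\sqrt2/5)$. Its eigenvector $\ff$ lies in the range of $D^r$ for every $r>0$. Yet for every sequence of estimators $\tilde\ff_n$, there is a law in the family under which $d(\tilde\ff_n,\ff)$ is not $O_P(a_n)$.
\end{Theorem}

\begin{proof}
For $j\ge1$ let $\eta_j=2^{-j^2}$ and $\delta_j=2^{-j/2}\eta_j$. Choose $n_1<n_2<\cdots$ with $a_{n_j}\le\delta_j/j$. The family is indexed by signs $\sigma_j$ and $\omega_{j,h}$, $1\le h\le n_j^2$. Let $\mathbb P(J=j)=2^{-j}$ and, given $J$, let $H$ be uniform on $\{1,\dots,n_J^2\}$. Given $(J,H)$, draw five signs with density
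\begin{equation}\label{e:dens}
1+\tfrac15\big(s_0t_0+s_1t_1+\omega_{J,H}\,t_2(s_1-\eta_J\sigma_Js_0)\big)\ge\tfrac15
\end{equation}
with respect to the uniform law. Use linear kernels on $\ell^2$ and the unit vectors
\[
X_1=2^{-1/2}(s_0,s_1\mathbf e_J),\qquad X_2=3^{-1/2}(t_0,t_1\mathbf e_J,t_2\mathbf e_{J,H}).
\]
Given $(J,H)$, each of $(s_0,s_1)$ and $(t_0,t_1,t_2)$ is uniform. So the marginals do not depend on the parameters, and $D$ is diagonal and injective.

The standardized coordinates of $X_1$ are $s_0$ and $2^{j/2}s_11_{\{J=j\}}$. Those of $X_2$ are $t_0$, $2^{j/2}t_11_{\{J=j\}}$ and $2^{j/2}n_jt_21_{\{J=j,H=h\}}$. Computing their correlations from \eqref{e:dens}, we find that the lower left block $V$ of $\CC_2$ maps $v=(v_0,v_1,\dots)$ to
\[
Vv=\frac15\Big(v,\ \sum_{j\ge1}(Tv)_jw_j\Big),\qquad(Tv)_j=v_j-\delta_j\sigma_jv_0,\qquad w_j=\frac1{n_j}\sum_h\omega_{j,h}\mathbf e_{j,h}.
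\]
The $w_j$ are orthonormal, so $V^*V=(I+T^*T)/25$. The kernel of $T$ is spanned by $v^*=(1,\delta_1\sigma_1,\delta_2\sigma_2,\dots)$, and $TT^*$ is the identity plus a positive operator of rank one. Hence $1/5$ is a simple singular value of $V$, all others are at least $\sqrt2/5$, and $\sqrt2/5$ has infinite multiplicity. This gives the claim on the spectrum, with
\[
\ff=\frac{(v^*,(v^*,0))}{\sqrt2\,\|v^*\|},\qquad\|v^*\|^2\le2 .
\]
The range condition holds because $\sum_j2^{2rj}\delta_j^2<\infty$.

Guess $\sigma_j$ by the sign of the product of coordinates $0$ and $j$ of the first block of $\tilde\ff_{n_j}$. The guess is correct whenever $d(\tilde\ff_{n_j},\ff)<\delta_j/2$. Now let all parameters be independent fair signs, and condition on the values of $(J,H)$ for the first $n_j$ units. With probability at least $1-\binom{n_j}2n_j^{-2}\ge1/2$, no two units with $J=j$ have the same $H$. In that case each $\omega_{j,h}$ occurs in at most one factor \eqref{e:dens} of the likelihood. Averaging over these signs removes every term that contains $\sigma_j$. The sample is then conditionally independent of $\sigma_j$, and the guess is wrong with probability $1/2$.

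Let $p_j(\omega,\sigma)$ be the probability that $d(\tilde\ff_{n_j},\ff)\ge\delta_j/2$. We have shown that $\E p_j\ge1/4$ for all $j$. By Fatou's lemma, $\E\limsup_jp_j\ge1/4$, so $\limsup_jp_j\ge1/4$ for some fixed $(\omega,\sigma)$. Since $\delta_j\ge ja_{n_j}$, the error is not $O_P(a_n)$ under this law.
\end{proof}

\section{Concluding remarks}\label{sec:final}
The number of features enters the rates of multiple kernel CCA only through $N=n\Gamma^2/(L(1+\rho_1))$, and the usual regularized estimator is optimal on this scale. Compactness is not needed outside the convex hull of the essential spectrum. Inside it, smoothness and a spectral gap do not guarantee any rate for the eigenvector.

Some questions remain open. The optimal $\epsilon$ depends on unknown quantities, and we have not studied a data-driven choice. The upper and lower bounds are not matched when $N$ is below a power of $\log n$, or outside the range of $\varrho$ and $\Gamma$ in Theorem~\ref{t:lower}; identity \eqref{e:res} suggests faster rates when $\rho$ is close to $L-1$. Multiple eigenvalues and source exponents $r<1/2$ are also not covered.

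\end{document}
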